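# Boole-Type Risk Bounds for a Brownian Trajectory Need Logarithmic Order

Claude

*Autonomous unpublished manuscript*

**Abstract.** Boole's inequality bounds the risk of a trajectory using one instant at a time, and it diverges as the time grid is refined. We ask how many instants must be considered jointly to avoid this. We study a scalar Brownian motion with an open-loop drift, checked against a wall at $S$ nodes. We allow every distribution-free bound that uses the joint collision probabilities of at most $k$ nodes. For each fixed $k\ge2$, the best such bound is $S^{1/2+o(1)}$, so no fixed order improves the exponent of Hunter's pairwise bound. The divergence persists up to $k=c\log S$, whereas an explicit inequality of order $2\log_2S$ is asymptotically exact. With a suitable Laplace-distributed initial state, logarithmic order is also necessary and sufficient to recover the trajectory-wise average value-at-risk from the laws of the maxima over $k$ nodes.

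## I. Introduction

A safety requirement in motion planning concerns the whole trajectory. Lew, Bonalli, and Pavone [1] therefore place the supremum over time inside an average-value-at-risk (AV@R) constraint and approximate this constraint with sampled paths. They justify the formulation by observing that pointwise constraints do not control the risk over the horizon, and that combining them through Boole's inequality can cause infeasibility on fine grids [1, Remark 2]. They attribute this failure to neglected correlations.

Boole's inequality couples no instants, while the constraint in [1] couples all of them. One might hope to improve on both with a bound that:

- is valid for every process, as Boole's inequality is;
- uses only the risks of small groups of instants, which can often be computed without sampling;
- stays bounded as the grid is refined.

We determine how small these groups can be for one of the simplest systems of the form considered in [1].

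**Contributions:** For a scalar Brownian motion with an open-loop drift and a wall, we prove the following.

- For each fixed $k\ge2$, the best bound of order $k$ on the collision probability is $S^{1/2+o(1)}$ (Theorem 1). The inequality may be tuned to the system, the control, and the grid.
- Every bound of order at most $c\log S$ diverges polynomially in $S$. One explicit inequality of order $2\log_2S$ has vanishing error (Theorem 2).
- The laws of the maxima over $2\log_2S$ nodes determine the trajectory-wise AV@R asymptotically. With a suitable Laplace initial state, those over $c\log S$ nodes do not even bound it uniformly in $S$ (Theorem 3).

Thus the obstruction noted in [1] extends from single instants to groups of $c\log S$ instants, and this is sharp up to the constant.

**Table I.** Bounds on the collision probability as $S\to\infty$, for $x_0=0$.

| Order $k$ | Best bound for a fixed wall at $a\ge1$ | Wall distance needed to certify a fixed risk |
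|---|---|---|
| $1$ (Boole) | $\Theta(S)$ | $(1+o(1))\sqrt{2\log S}$ |
| any fixed $k\ge2$ | $S^{1/2+o(1)}$ | $(1+o(1))\sqrt{\log S}$ |
| $k\le c\log S$ | at least $S^{1/5}$ | at least $c\sqrt{\log S}$ |
| $2\log_2S$ | true probability $+\,o(1)$ | $O(1)$ |

## II. Related work

Risk allocation based on Boole's inequality [2] is known to be sensitive to the time grid [3], [4]. The closest work to ours is by Patil and Tanaka [5]. They apply second-order inequalities, including Hunter's [6], to robot navigation. They observe that these also deteriorate under refinement, and they raise the question of higher orders [5, Section V]. Our lower bounds cover all such inequalities, including cherry-tree bounds [7] and the optimal bounds given by linear programming [8]. Methods based on the reflection principle or first-passage formulas [4], [9] use more information about the process and fall outside this class.

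For $S$ arbitrary events, order $\Theta(\sqrt S)$ is necessary and sufficient to approximate the probability of their union within a constant factor [10], [11]. For independent events, constant order gives any fixed additive accuracy [12]. Bogdanov et al. [13] study the question for sources of low computational complexity. The lower bounds in [10], [11] come from specially constructed events, whereas our events are prescribed by Brownian motion. Föllmer, Wu, and Yor [14] construct other processes with the $k$-time marginals of Brownian motion. We match only collision events or maxima. We are not aware of an earlier lower bound covering all inequalities of a given order for Brownian boundary crossing.

Several of our tools are classical. The lower bounds use Riesz products and hypercontractivity [15]. The inequality in Section V is a multiscale relative of the discrete-local-maxima bound [16], and its analysis uses the operator description of persistence probabilities [17]. The main new step is the comparison of time scales in Lemmas 3 and 4.

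## III. Risk functions

For an integrable random variable $Z$ and $\alpha\in(0,1)$, let
$$
\mathrm{AV@R}_\alpha(Z)=\inf_{t\in\mathbb R}\big(t+\alpha^{-1}\mathbb E[(Z-t)_+]\big).
$$
This quantity is at least $\mathbb E[Z]$ and is $\alpha^{-1}$-Lipschitz in $L^1$.

Let $y\in\{0,1\}^S$ be a random vector of collision indicators. An *inequality of order $k$* is a multilinear polynomial $\Phi$ of degree at most $k$ such that
$$
\Phi(0)=0,\qquad \Phi\ge1\ \text{ on }\{0,1\}^S\setminus\{0\}. \tag{1}
$$
It gives $\mathbb P(y\ne0)\le\mathbb E[\Phi(y)]$ for every law of $y$. Boole's inequality is $\sum_iy_i$. Hunter's inequality along consecutive nodes is
$$
y_1+\sum_{i\ge2}y_i(1-y_{i-1}). \tag{2}
$$

Let $B_k$ be the minimum of $\mathbb E[\Phi(y)]$ over inequalities of order $k$. By linear programming duality, $B_k$ is the largest total mass of a nonnegative measure $\nu$ on the nonzero strings satisfying
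$$
\int\prod_{i\in J}y_i\,d\nu=\mathbb E\Big[\prod_{i\in J}y_i\Big]\qquad\text{for }1\le|J|\le k. \tag{3}
$$
By convexity, every mass between $\mathbb P(y\ne0)$ and $B_k$ is attained. Hence $\min(1,B_k)$ is the largest collision probability among laws with the same $k$-node marginals as $y$. Nonlinear functions of these marginals therefore cannot give a better distribution-free bound.

For AV@R, we call two random vectors $z,z'\in\mathbb R^S$ *$k$-equivalent* if $\max_{i\in J}z_i$ and $\max_{i\in J}z_i'$ have the same law whenever $1\le|J|\le k$. Such vectors satisfy the same chance and AV@R constraints, at every risk level, on the worst violation over any $k$ nodes.

## IV. Problem formulation

Let $W$ be a standard Brownian motion independent of the initial state $x_0$. We consider
$$
x(t)=x_0+\int_0^tu(s)\,ds+W_t,\qquad t\in[0,1],
$$
where $u$ is deterministic and $\int_0^1u^2\le1$. This includes all open-loop controls with values in $[-1,1]$. The constraint function is $G(x)=x-a$, which describes a wall at $a$.

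The number of nodes $S\ge4$ is a power of two. For $i=1,\dots,S$, set
$$
z_i=x(i/S),\qquad y_i=\mathbf 1\{z_i>a\}.
$$
We write $B_k(a)$ for the corresponding value of $B_k$ when $x_0=0$.

The letters $c,C$ denote positive absolute constants that may change between occurrences, and subscripts indicate other dependencies. All estimates are uniform in $u$.

**Remark 1 (scope).** The system satisfies assumptions (A1)–(A4) of [1] if controls are stepwise constant, $x_0$ is square-integrable, and $G$ is clipped to a bounded range. Clipping does not change the collision events in Theorems 1 and 2. Theorem 3 concerns the unclipped $G$.

The noise acts directly on the constrained coordinate, as in a kinematic model or a velocity limit. We make no claim about position constraints when noise enters only through the acceleration.

## V. An inequality of logarithmic order

Let $m$ be the power of two with $\log_2S\le m<2\log_2S$. The *coarse* nodes $\mathcal C$ are the $m$ multiples of $S/m$ in $\{1,\dots,S\}$. Write any other node as $i=\iota h$, with $\iota$ odd and $h$ a power of two. Define
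$$
\Gamma(i)=\{i\pm(2^j-1)h:\ j\ge1\}\cap[i/2,S],
$$
$$
\Delta_i(z)=\Big(z_i-\max_{\Gamma(i)}z\Big)_+=\max_{\Gamma(i)\cup\{i\}}z-\max_{\Gamma(i)}z .
$$
The set $\Gamma(i)$ contains $i+h$, consists of multiples of $2h$, and has at most $2\log_2S-1$ elements.

For every $z\in\mathbb R^S$,
$$
\max_iz_i\ \le\ \Phi^\star(z):=\max_{\mathcal C}z+\sum_{i\notin\mathcal C}\Delta_i(z). \tag{4}
$$
To see this, move from any non-coarse node $i$ to a maximizer of $z$ in $\Gamma(i)$. The value drops by at most $\Delta_i(z)$, and the largest power of two dividing the index increases. Repeating the move reaches $\mathcal C$ without visiting a node twice.

Restricted to $\{0,1\}^S$, the function $\Phi^\star$ is an inequality of order $2\log_2S$.

## VI. Theoretical analysis

**Theorem 1 (Fixed Order).** *Let $x_0=0$ and $a\ge1$. For every $k\ge2$ and $\eta>0$,*
$$
c_{k,\eta}\,S^{1/2-\eta}e^{-(1+\eta)a^2/2}\ \le\ B_k(a)\ \le\ C\,(a+\sqrt S)\,e^{-(a-1)^2/2}.
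$$

The upper bound already holds for (2). Passing from single instants to pairs halves the exponent of $S$, and passing to any larger fixed order leaves it unchanged.

**Theorem 2 (Logarithmic Order).** *Let $x_0=0$ and $a\ge1$.*

*(i) If $1\le k\le\log S$, then $B_k(a)\ge c\,S^{1/4}\exp\big(-C\sqrt{k\log S}-a^2\big)$.*

*(ii) If $k\ge2\log_2S$, then $B_k(a)\le\mathbb E[\Phi^\star(y)]\le\mathbb P(y\ne0)+C(\log S)^{-1/14}$.*

These theorems give the last three rows of Table I. The first row follows from $B_1(a)=\sum_i\mathbb P(z_i>a)$ and Gaussian tail bounds.

For a planner, fix $a\ge1$ and $\alpha<1$. Every control has continuous-time collision probability at most $e^{-(a-1)^2/2}$, which may be far below $\alpha$. Nevertheless, for large $S$, no inequality of order at most $c\log S$ certifies any control. By (3), there is a random sequence with the same $k$-node collision statistics that collides with probability one.

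An AV@R constraint also measures the size of a violation. The next result shows that the same threshold applies.

**Theorem 3 (Trajectory-Wise AV@R).**

*(i) There is an absolute constant $\kappa>0$ with the following property. If $x_0$ has density $\frac\kappa2e^{-\kappa|v|}$ and $1\le k\le c\log S$, then some random vector $z'$ is $k$-equivalent to $z$ and satisfies*
$$
\mathrm{AV@R}_\alpha\big(\max_iz_i'\big)\ge c\log S-C\qquad\text{for all }\alpha\in(0,1).
$$

*(ii) If $x_0$ is integrable and $k\ge2\log_2S$, then every $z'$ that is $k$-equivalent to $z$ satisfies*
$$
\Big|\mathrm{AV@R}_\alpha\big(\max_iz_i'\big)-\mathrm{AV@R}_\alpha\big(\sup_{t\le1}x(t)\big)\Big|\le C\alpha^{-1}(\log S)^{-1/14}.
$$

In part (i), the true trajectory-wise AV@R is at most $\alpha^{-1}\mathbb E[\sup|x|]\le C/\alpha$, independently of $S$.

The proofs are in the appendix. The lower bounds rest on the following idea. A time window that starts and ends near the wall contains about $\sqrt K$ similar windows that are $K$ times shorter. By (1), an inequality assigns a cost to each short window when it occurs alone. It can avoid adding these costs only through interactions between windows. Since the inequality is nonnegative, cancelling a contribution of degree $d$ requires a contribution of degree at least $2d$ at a larger scale. An inequality of fixed order can do this only finitely many times.

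## VII. Conclusion

For a Brownian trajectory and a wall, distribution-free collision bounds stay bounded under grid refinement only if they couple logarithmically many instants. Logarithmic order also suffices for asymptotic exactness. Together with Theorem 3, this quantifies the case for the trajectory-wise formulation of [1].

We have not determined the best constant in the threshold, or the exact exponent of $B_k$ when $k\to\infty$ and $k=o(\log S)$. Our results place that exponent between $1/4$ and $1/2$.

## Appendix

### A. Preliminary estimates

Call a process *admissible* if it is a Brownian motion with a deterministic drift $v$ satisfying $\int v^2\le1$. This property is preserved by restriction, Brownian scaling, and reversal of increments. Over an interval of length $\ell$, the drift contributes at most $\sqrt\ell$. The transition density therefore satisfies
$$
p(\xi,\xi')\le\ell^{-1/2}\ \text{ always},\qquad p(\xi,\xi')\ge c\,\ell^{-1/2}\ \text{ if }|\xi-\xi'|\le6\sqrt\ell. \tag{5}
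$$

Whenever we choose a solution of a finite linear program depending on a parameter, we take the solution of least Euclidean norm. This choice is measurable.

**Lemma 1 (Bridges).** *Condition an admissible process on its values at both ends of an interval of length $\ell$. If both values are at most $b-\gamma\sqrt\ell$, where $\gamma>0$, then the process stays below $b$ with probability at least $e^{-1}(1-e^{-2\gamma^2})^2$.*

*Proof.* The conditioned path is the linear interpolation of its endpoints plus $\beta+\psi$. Here $\beta$ is a Brownian bridge and $\psi$ is deterministic, vanishes at both ends, and satisfies $\int\dot\psi^2\le1$. Let $E$ be the set of paths with maximum below $\gamma\sqrt\ell$. Then $\mathbb P(\beta\in E)=1-e^{-2\gamma^2}$. The Cameron–Martin formula and the Cauchy–Schwarz inequality give $\mathbb P(\beta\in E)^2\le e\,\mathbb P(\beta+\psi\in E)$. ∎

**Lemma 2 (Extrapolation).** *Let $\omega_1,\dots,\omega_r$ be independent bits with $\mathbb P(\omega_i=0)\ge\lambda>0$. Every polynomial $h$ of degree at most $k$ satisfies $|h(0)|\le6^r\lambda^{-k}\,\mathbb E|h(\omega)|$.*

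*Proof.* Let $P=\{i:\mathbb P(\omega_i=1)>1/2\}$. Expanding $h$ around $\mathbf 1_P$ gives
$$
h(0)=\sum_{A\subseteq P,\ |A|\le k}\ \sum_{B\subseteq A}(-1)^{|A\setminus B|}\,h(\mathbf 1_{P\setminus B}).
$$
There are at most $3^r$ terms, and each point $\mathbf 1_{P\setminus B}$ has probability at least $2^{-r}\lambda^k$. ∎

### B. Comparison of time scales

Fix an inequality $\Phi$ of order $k$. We work with the admissible process $X(t)=\sqrt S\,(x(t/S)-a)$, so that $y_i=\mathbf 1\{X(i)>0\}$.

A *window* is an interval $I\subseteq[0,S]$ with integer endpoints and length $n\ge2$. It is *good* if both endpoint values of $X$ lie in $D_n=[-2\sqrt n,-\sqrt n]$. Let $y_I$ denote the bits strictly inside $I$. Let $\Phi_I(y_I)$ be $\Phi$ with all other bits set to zero.

For $e\in D_n^2$, write $\mathbb E_{I,e}$ for expectation given that the endpoint values are $e$. Define
$$
\delta_0(I,e)=\mathbb E_{I,e}[\Phi_I],\qquad
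\delta_d(I,e)=\min_{\deg\Psi<d}\mathbb E_{I,e}|\Phi_I(y_I)-\Psi(y_I)|\quad(d\ge1).
$$
Let $\bar\delta_d(I)$ be the average of $\delta_d(I,e)$ over uniform $e\in D_n^2$. We have
$$
\delta_d=0\ \text{ for }d>k,\qquad \delta_0\le C\delta_1,\qquad \delta_0\ge c\ \text{ for }n=2. \tag{6}
$$
The first claim is immediate. For the second, Lemma 1 shows that $y_I=0$ with conditional probability at least $c$. Since $\Phi_I(0)=0$, every constant $\Psi$ satisfies $c|\Psi|\le\mathbb E_{I,e}|\Phi_I-\Psi|$, and the triangle inequality applies. For the third, the single interior bit equals one with probability at least $c$, and then $\Phi_I\ge1$.

Now let $K\ge16$ be a power of two. Fix a window $I'$ of length $Kn$ and endpoint values $e'\in D_{Kn}^2$. In the rest of this subsection, all probabilities are conditional on $e'$.

Divide $I'$ into $K$ *blocks* of length $n$, and call the $K/2$ blocks in its middle half *central*. Let $N$ be the number of good blocks. Let $\mathcal G$ be the $\sigma$-algebra generated by the values at all block endpoints and by the paths on the blocks that are not good. Given $\mathcal G$, the good blocks are independent bridges. Put
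$$
N_0=21\sqrt K\log_2K,\qquad R(K)=\exp\big(C(\sqrt{k\log K}+k)\big).
$$
The constant in $R$ may increase from one use to the next.

**Lemma 3 (Isolating a Block).** *Let $I$ be a central block and $e\in D_n^2$. Let $q$ be a polynomial of degree at most $k$ in the bits of $y_{I'}$ outside the closed interval $I$. Then*
$$
|q(0)|\le R(K)\ \mathbb E_{I,e}\Big[\,\big|\mathbb E[q\mid\mathcal G]\big|\ \mathbf 1\{N\le N_0\}\Big].
$$

*Proof.* Divide time by $n$ and space by $\sqrt n$. Given $e$, the paths on the two sides of $I$ are independent. Read outward from $I$, each is an admissible bridge $Y$ on $[0,\ell]$ with
$$
K/4\le\ell\le3K/4,\qquad Y(0)\in[-2,-1],\qquad Y(\ell)\in[-2\sqrt K,-\sqrt K].
$$

*Step 1: targets.* Let $\tau_0,\dots,\tau_{j_*}$ be the times $0,1,2,4,\dots,K/16,\ell$, so $j_*\le\log_2K$. Set
$$
T_j=[-4\sqrt{\tau_j},-3\sqrt{\tau_j}]\quad(0<j<j_*),\qquad T_0=\{Y(0)\},\qquad T_{j_*}=\{Y(\ell)\}.
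$$
For $j<j'$, we have $\tau_{j'}-\tau_j\ge\tau_{j'}/2$, and both targets lie in $[-4\sqrt{\tau_{j'}},0]$. By (5), the transition density between them is within constant factors of $\tau_{j'}^{-1/2}$. Each intermediate target $T_j$ has length $\sqrt{\tau_j}$. Consequently, given values in two targets, any $s$ specified targets between them are hit with probability at least $c^s$.

Suppose that two consecutive targets $T_j,T_{j+1}$ are hit. If $j\ge1$, both values are at most $-2-\sqrt{\tau_j}$, and the interval has length at most $12\tau_j$. By Lemma 1, $Y<-2$ throughout it with probability at least $c$. If $j=0$, the same lemma gives $Y<0$ with probability at least $c$.

*Step 2: independent segments.* Let $w=\lceil\sqrt{j_*/k}\,\rceil$. The times $\tau_j$ with $0<j<j_*$ and $j$ divisible by $w$ are called *anchors*. They cut the two sides into a total of $r\le2\lceil j_*/w\rceil$ segments. All anchors hit their targets with probability at least $c^r$. Condition on such anchor values. The segments are then independent bridges.

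Call a segment *quiet* if it contains no good block and $Y<0$ throughout it. By Step 1, each segment is quiet with probability at least $c^w$.

Call a segment *sparse* if it contains at most $10\sqrt K$ good blocks. At interior integer time $i$, a bridge of length $\ell'\le K$ lies in $[-2,-1]$ with probability at most $\min(i,\ell'-i)^{-1/2}$. The expected number of good blocks in a segment is therefore at most $5\sqrt K$. So each segment is sparse with probability at least $1/2$. Quiet segments are sparse, and $N\le N_0$ if all segments are sparse.

*Step 3: extrapolation.* Condition further on all segments being sparse. This event has probability at least $2^{-r}$ and preserves independence. Set $\omega_i=0$ if segment $i$ is quiet and $\omega_i=1$ otherwise. Then $\mathbb P(\omega_i=0)\ge c^w$.

Let $h(\omega)$ be the conditional expectation of $q$ given $\omega$ and the previous conditioning. Each monomial of $q$ involves at most $k$ segments, so $h$ has degree at most $k$. Moreover, $h(0)=q(0)$.

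Everything on which we conditioned is $\mathcal G$-measurable. By Jensen's inequality, the conditional mean of $|h|$ is at most that of $|\mathbb E[q\mid\mathcal G]|$. Applying Lemma 2 and removing the conditioning proves the claim with the factor $C^{r+kw}$. Finally, $r+kw\le C(\sqrt{k\log K}+k)$. ∎

**Lemma 4 (Changing Scale).** *For $1\le d\le k$,*
$$
K^{-1/2}\sum_{I\ \mathrm{central}}\bar\delta_d(I)\le R(K)\big[\delta_0(I',e')+K^k\delta_{2d}(I',e')\big]. \tag{7}
$$
*Moreover,*
$$
K^{-1/2}\sum_{I\ \mathrm{central}}\bar\delta_1(I)\le R(K)\,K^{1/4}\,\delta_0(I',e'). \tag{8}
$$

*Proof.* By $L^1$–$L^\infty$ duality, for each central block $I$ and each $e\in D_n^2$ there is a function $g_{I,e}(y_I)\in[-1,1]$ with
$$
\mathbb E_{I,e}[g_{I,e}\Phi_I]=\delta_d(I,e),\qquad \mathbb E_{I,e}[g_{I,e}\Psi]=0\ \text{ whenever }\deg\Psi<d.
$$
For a good central block, let $g_I$ be this function at the realized endpoint values. For a set $\mathcal B$ of good central blocks, define
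$$
F_{\mathcal B}=\mathbb E\Big[\Phi_{I'}\prod_{I\in\mathcal B}g_I\ \Big|\ \mathcal G\Big].
$$
Write $F_I=F_{\{I\}}$ if $I$ is good, and $F_I=0$ otherwise. Note that $\mathbb E[F_\emptyset]=\delta_0(I',e')$.

*Lower bound on $F_I$.* Fix good endpoint values $e$ of $I$, so that its two endpoint bits vanish. Integrating $g_{I,e}\Phi_{I'}$ over $y_I$ gives a polynomial $q$ of degree at most $k$ in the bits outside $I$. It satisfies $F_I=\mathbb E[q\mid\mathcal G]$ and $q(0)=\delta_d(I,e)$.

By (5), the conditional density of $e/\sqrt n$ on $[-2,-1]^2$ is at least $cK^{-1/2}$. Lemma 3 therefore gives
$$
K^{-1/2}\,\bar\delta_d(I)\le R(K)\,\mathbb E\big[|F_I|\,\mathbf 1\{N\le N_0\}\big]. \tag{9}
$$

*Upper bounds on $F_I$.* A monomial of degree less than $d|\mathcal B|$ has fewer than $d$ variables inside some block of $\mathcal B$. By conditional independence, it is orthogonal to $\prod_{I\in\mathcal B}g_I$ given $\mathcal G$. Hence $F_{\mathcal B}=0$ for $|\mathcal B|>k$. Also, if $\Psi$ attains $\delta_{2d}(I',e')$, then
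$$
|F_{\mathcal B}|\le\mathbb E\big[\,|\Phi_{I'}-\Psi|\ \big|\ \mathcal G\big]\qquad\text{for }|\mathcal B|\ge2.
$$

For signs $s_I\in\{-1,1\}$ indexed by the good central blocks, consider
$$
f(s)=\mathbb E\Big[\Phi_{I'}\prod_I(1+s_Ig_I)\ \Big|\ \mathcal G\Big]=\sum_{|\mathcal B|\le k}F_{\mathcal B}\prod_{I\in\mathcal B}s_I .
$$
This polynomial is nonnegative because $\Phi\ge0$ and $|g_I|\le1$. It has at most $K^k$ terms. Choosing each $s_I$ so that $s_IF_I=-|F_I|$ gives
$$
\sum_I|F_I|\le F_\emptyset+K^k\,\mathbb E\big[\,|\Phi_{I'}-\Psi|\ \big|\ \mathcal G\big].
$$
Taking expectations and using (9) proves (7).

For (8), take $d=1$. A polynomial of degree at most $k$ in independent uniform signs satisfies $\|f\|_2\le e^k\|f\|_1$ [15, Theorem 9.22]. Here $\|f\|_1=F_\emptyset$, so Parseval's identity and the Cauchy–Schwarz inequality give $\sum_I|F_I|\le\sqrt N\,e^kF_\emptyset$. Insert this in (9) and absorb $e^k\sqrt{21\log_2K}$ into $R(K)$. ∎

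### C. Proofs of Theorem 1 and Theorem 2(i)

Let $\varrho\le1/8$ be a negative power of two, and set $L=\varrho S$. Since
$$
B_k(a)\ge\mathbb P(W_1>a+1)\ge c_\eta e^{-(1+\eta)a^2/2},
$$
bounded values of $S$ are covered by adjusting constants. We may thus assume $L\ge32$.

For $2\le n\le L$, let $\mathcal I_n$ be the set of windows of length $n$ that meet $[S-3L,S-2L]$. These windows lie in $[S-4L,S-L]$, and $L\le|\mathcal I_n|\le3L$. Define
$$
A_d(n)=\frac1{L\sqrt n}\sum_{I\in\mathcal I_n}\bar\delta_d(I).
$$
By (6), $A_0(2)\ge c$, $A_0\le CA_1$, and $A_d=0$ for $d>k$.

If $Kn\le L$, each member of $\mathcal I_n$ is a central block of $K/2$ members of $\mathcal I_{Kn}$. Averaging (7) and (8) over $e'$ and summing over $I'$ gives
$$
A_d(n)\le R(K)\big[A_0(Kn)+K^kA_{2d}(Kn)\big], \tag{10}
$$
$$
A_1(n)\le R(K)\,K^{1/4}A_0(Kn). \tag{11}
$$

We next show that, if $\epsilon S\le n\le L$, then
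$$
\mathbb E[\Phi(y)]\ge c_\epsilon\exp\Big(-\frac{(a+1)^2}{2(1-4\varrho)}\Big)\sqrt S\,A_0(n). \tag{12}
$$
Choose $I\in\mathcal I_n$ with $\bar\delta_0(I)\ge\sqrt n\,A_0(n)/3$. In the original units, $I$ starts at a time $t\ge1-4\varrho$, and good endpoint values lie in $[0,a-\sqrt\epsilon\,]$. They form a square of area at least $\epsilon$. On this square, the joint density of the endpoint values is at least $c$ times the exponential in (12).

Given good endpoint values, Lemma 1 shows that the path before $I$ avoids the wall with probability at least $c_\epsilon$. The same holds after $I$. Indeed, $x(1)$ is below the right endpoint value with probability at least $c$, and Lemma 1 then applies. On both events, $\Phi(y)=\Phi_I(y_I)$. The three parts of the path are conditionally independent and $\Phi\ge0$, so (12) follows.

*Proof of Theorem 2(i).* Take $\varrho=1/16$, and apply (11) with $n=2$ and $K=L/2$. This gives $A_0(L)\ge cS^{-1/4}/R(K)$. Insert this in (12), using $\frac23(a+1)^2\le a^2+2$ and $k\le\sqrt{k\log S}$. ∎

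*Proof of Theorem 1.* Choose $\varrho$ with $(1-4\varrho)^{-1}<1+\eta$, and let $r$ satisfy $2^{r-1}\le k<2^r$. Given powers of two $K_1,\dots,K_r\ge16$, write $n_l=nK_1\cdots K_l$. If $n_r\le L$, apply (10) successively with $d=1,2,\dots,2^{r-1}$. Since $A_{2^r}=0$,
$$
A_0(n)\le C\sum_{l=1}^rR(K_l)\prod_{j<l}\big(R(K_j)K_j^k\big)\,A_0(n_l).
$$
For fixed $k$, we have $R(K)=K^{o(1)}$. We can therefore choose $K_1,K_2,\dots,K_r$ in turn, depending only on $k$ and $\eta$, so that the coefficient of $A_0(n_l)$ is at most $K_l^\eta/r$. It follows that
$$
n^\eta A_0(n)\le\max_{1\le l\le r}n_l^\eta A_0(n_l).
$$

Start from $n=2$ and replace $n$ by a maximizing $n_l$ for as long as $n_r\le L$. The process ends at some $n$ with
$$
L/(K_1\cdots K_r)<n\le L,\qquad A_0(n)\ge cS^{-\eta}.
$$
Now (12) proves the lower bound.

For the upper bound, use (2) and put $\lambda=a-1$. Let $\mathbb P_\lambda$ be the law under which $W$ has drift $\lambda$. The event $z_i>a$ implies $W_{i/S}>\lambda$. For $i\ge2$, the Cameron–Martin formula thus gives
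$$
\mathbb P(z_{i-1}\le a<z_i)\le e^{-\lambda^2/2}\,\mathbb P_\lambda(z_{i-1}\le a<z_i).
$$
Under $\mathbb P_\lambda$, the variable $z_{i-1}$ has density at most $\sqrt{S/(i-1)}$. It is independent of $z_i-z_{i-1}$, whose mean absolute value is at most $2/\sqrt S+a/S$. The last probability is at most the product of these two bounds. Sum over $i$ and add $\mathbb P(z_1>a)\le e^{-\lambda^2/2}$. ∎

### D. Proofs of Theorem 2(ii) and Theorem 3(ii)

**Lemma 5 (Persistence).** *Let $V$ be admissible on $[0,D]$, with $V(0)=0$ and $D\ge1$. Let $Y=\min\{V(2^j-1):j\ge1,\ 2^j-1\le D\}$. Then*
$$
\mathbb E\big[(1+Y)\mathbf 1\{Y>0\}\big]\le CD^{-2/7}.
$$

*Proof.* First suppose there is no drift. The variables $V(2^j-1)/\sqrt{2^j-1}$ form a Markov chain with standard Gaussian marginals. Its transitions are Ornstein–Uhlenbeck operators $T_{\rho'}$ with $0\le\rho'\le\rho:=2^{-1/2}$. The operator $T_{\rho'}$ multiplies the Hermite coefficient of degree $l$ by $(\rho')^l$.

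Let $f$ have Gaussian $L^2$ norm one and be supported on $(0,\infty)$. Its even and odd parts each have squared norm $1/2$. If $f_0,f_1$ are its first two Hermite coefficients, then
$$
0\le\langle f,T_{\rho'}f\rangle\le\frac{\rho^2+\rho^3}2+(1-\rho^2)(f_0^2+\rho f_1^2).
$$
The quantity $f_0^2+\rho f_1^2$ is at most the largest eigenvalue of the Gram matrix of the functions $\mathbf 1\{v>0\}$ and $\sqrt\rho\,v_+$, namely
$$
\begin{pmatrix}1/2&\sqrt{\rho/(2\pi)}\\ \sqrt{\rho/(2\pi)}&\rho/2\end{pmatrix}.
$$
This eigenvalue is less than $0.7702$. The compression of $T_{\rho'}$ to $(0,\infty)$ is self-adjoint, so its norm is at most $0.4268+0.3851<2^{-3/10}$. The minimum defining $Y$ involves $\lfloor\log_2(D+1)\rfloor$ times, and hence $\mathbb P(Y>0)\le CD^{-3/10}$.

For a general drift, change measure to the driftless law. On $\{Y>0\}$ we have $1+Y\le1+|V(1)|$. The product of $1+|V(1)|$ and the Cameron–Martin density has $L^{21}$ norm at most $C$. Hölder's inequality gives the exponent $\frac3{10}\cdot\frac{20}{21}=\frac27$. ∎

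Fix a non-coarse node $i=\iota h$ and put $Q=S/h\ge2m$. The processes
$$
V_\pm(t)=\sqrt Q\,\big(z_i-x((i\pm th)/S)\big)
$$
are independent and admissible. Define $Y_+$ and $Y_-$ as in Lemma 5, with $D=Q-\iota$ and $D=\iota/2$ respectively. If $\iota=1$, set $Y_-=\infty$.

Then $\Delta_i(z)=Q^{-1/2}\min(Y_+,Y_-)_+$. By independence and Lemma 5,
$$
\mathbb E[\Delta_i(z)]\le CQ^{-1/2}\,\iota^{-2/7}(Q-\iota)^{-2/7}. \tag{13}
$$
The sum over $\iota$ is at most $CQ^{-1/14}$. Summing over $Q=2m,4m,\dots,S$ gives
$$
\sum_{i\notin\mathcal C}\mathbb E[\Delta_i(z)]\le Cm^{-1/14}. \tag{14}
$$

*Proof of Theorem 2(ii).* The term $\Delta_i(y)$ is the indicator of the event $\max_{\Gamma(i)}z\le a<z_i$. Condition on the increments of $x$ after time $i/(2S)$. Because $\Gamma(i)\subseteq[i/2,S]$, this event confines $x(i/(2S))$ to an interval of length $\Delta_i(z)$. That variable is independent of the increments and has density at most $\sqrt{Q/\iota}$. By (13),
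$$
\mathbb E[\Delta_i(y)]\le C\iota^{-11/14}(Q-\iota)^{-2/7}.
$$
The sum over $\iota$ is again at most $CQ^{-1/14}$. Sum over $Q$ and use $\mathbb E[\max_{\mathcal C}y]\le\mathbb P(y\ne0)$. ∎

*Proof of Theorem 3(ii).* Each $\Delta_i$ is a difference of maxima over at most $k$ nodes, so $\mathbb E[\Delta_i(z')]=\mathbb E[\Delta_i(z)]$. By (4) and (14),
$$
\mathbb E\big|\max_iz'_i-\max_{\mathcal C}z'\big|\le Cm^{-1/14}.
$$
Since $m\le k$, the variables $\max_{\mathcal C}z'$ and $\max_{\mathcal C}z$ have the same law. A Gaussian tail bound on each of the $m$ coarse intervals gives
$$
\mathbb E\big|\sup_tx(t)-\max_{\mathcal C}z\big|\le C\sqrt{(\log m)/m}.
$$
The $L^1$-Lipschitz property of AV@R concludes the proof. ∎

### E. Proof of Theorem 3(i)

We first replace $z$ by a mixture of two-valued vectors without changing the law of any maximum. We then modify one component of the mixture using Theorem 2(i). We may assume that $S$ is large, since otherwise $z'=z$ suffices.

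Write $z=b+x_0\mathbf 1$, where $b$ is the node vector started from zero. Put $\Lambda=2+\max_i|b_i|$, so that $\Lambda\le3+\sup|W|$. By dominated convergence, there is an absolute $\kappa\in(0,1)$ such that
$$
\mathbb E\big[e^{-\kappa\Lambda}-4\kappa\Lambda e^{\kappa\Lambda}\big]\ge\tfrac12. \tag{15}
$$
Set
$$
\chi(v)=\tfrac\kappa2e^{-\kappa|v|},\qquad H=\frac{\log S}{5\kappa}\ge1,\qquad \varepsilon=\kappa\,\chi(H+1).
$$

*Step 1: decomposing the initial law into intervals.* Let $\mu_1$ be $\varepsilon$ times the law of $(s,s')=(s,s+H)$, with $s$ uniform on $[0,1]$. The function
$$
\chi_2(v)=\chi(v)-\mu_1\{s\le v<s'\}
$$
is nonnegative, Lipschitz, piecewise monotone, and vanishes at infinity. Define $\mu_2$ by placing unit mass on each connected component $(s,s')$ of $\{\chi_2>\lambda\}$ and integrating over $\lambda>0$. Under $\mu_2$, the left endpoint has density
$$
(\chi_2')_+\le\kappa\chi+\varepsilon\mathbf 1_{[H,H+1]}.
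$$
Thus $\mu=\mu_1+\mu_2$ satisfies $\mu\{s\le v<s'\}=\chi(v)$, and its left endpoint has density at most $2\kappa\chi$.

*Step 2: two-valued vectors.* Let $F(z)=\phi(\max_Jz)$, where $J$ is any nonempty set of nodes and $\phi$ is continuous with compact support. Put $y^r=(\mathbf 1\{b_i>r\})_i$. Then
$$
\int_s^{s'}F(b+v\mathbf 1)\,dv=\int_{-\Lambda}^{\Lambda}F\big((r+s)\mathbf 1+(s'-s)y^r\big)\,dr+\int_{s+\Lambda}^{s'-\Lambda}\phi(v)\,dv,
$$
where the last integral is oriented. This identity follows by splitting the integral in $r$ at $\max_Jb$.

Integrate it against $\mu$ and take expectations in $b$. We obtain
$$
\mathbb E[F(z)]=\int F\,d\Pi+\int F(v\mathbf 1)\,\pi(v)\,dv.
$$
Here $\Pi$ is the nonnegative measure on two-valued vectors defined by the first term on the right, and
$$
\begin{aligned}
\pi(v)&=\mathbb E\big[\mu\{s\le v-\Lambda\}-\mu\{s'\le v+\Lambda\}\big]\\
&=\mathbb E\big[\chi(v+\Lambda)-\mu\{v-\Lambda<s\le v+\Lambda\}\big]\ \ge\ \chi(v)/2 .
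\end{aligned}
$$
The inequality uses Step 1, the bound $|\log\chi(v+t)-\log\chi(v)|\le\kappa|t|$, and (15).

Let $\Pi_0$ be the sum of $\Pi$ and the measure with density $\pi$ on the constant vectors. It is a probability law under which every $\max_J$, including the full maximum, has the same law as for $z$.

*Step 3: raising the full maximum.* Let $\nu_r$ be the law of $y^r$. Since $\Lambda\ge2$, the measure $\Pi$ contains, as a component, $\varepsilon$ times the law of
$$
(r+s)\mathbf 1+Hy. \tag{16}
$$
Here $r$ and $s$ are independent and uniform on $[1,2]$ and $[0,1]$, and $y$ has conditional law $\nu_r$.

Set $\theta=\chi(3)/(2\varepsilon)\le CS^{1/5}$. For a small enough absolute $c$, all $k\le c\log S$, and large $S$, Theorem 2(i) gives $B_k(r)\ge1+\theta$ for every $r\in[1,2]$. By (3), there is a nonnegative measure $\nu_r'$ on the nonzero strings with the same moments of degrees $1,\dots,k$ as $\nu_r$, and with mass $\nu_r\{y\ne0\}+\theta$. The signed measure
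$$
\nu_r'+(\nu_r\{0\}-\theta)\,\mathrm{Dirac}_0
$$
therefore has total mass one and the same $k$-node marginals as $\nu_r$.

Substitute it for $\nu_r$ in the component (16) of $\Pi_0$. This preserves the law of every maximum over at most $k$ nodes. The only negative contribution lies on constant vectors $v\mathbf 1$ with $v\in[1,3]$. Its density in $v$ is at most $\varepsilon\theta=\chi(3)/2\le\pi(v)$. The modified measure is thus a probability law, and a vector $z'$ with this law is $k$-equivalent to $z$.

The substitution raises the full maximum by $H$ on a net mass of $\varepsilon\theta$. Since $\mathbb E[\max_iz_i]\ge\mathbb E[z_S]\ge-1$, we conclude that
$$
\mathrm{AV@R}_\alpha\big(\max_iz_i'\big)\ge\mathbb E\big[\max_iz_i'\big]=\mathbb E\big[\max_iz_i\big]+\tfrac12\chi(3)H\ge c\log S-1 .\qquad∎
$$
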